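\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{examp}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\begin{frontmatter}

\title{A short proof of the discrete-time maximum principle, with a corrected hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the maximum principle and transversality condition of Dom\'inguez Corella and Hern\'andez-Lerma for infinite-horizon discrete-time control problems with differentiable data and a uniformly convergent adjoint series. We give a short proof that uses the chain rule and the mean value theorem, and differentiates only finite sums. For a scalar state it yields the theorem exactly as stated. In higher dimensions we show by an example that the stated theorem is false, and we prove it under the convergence condition that the original argument uses tacitly. This condition is automatic when the dynamics are locally Lipschitz in the control, in particular when they are continuously differentiable. Under the corresponding hypotheses, the same estimate gives sufficiency for concave problems and the versions for Markov strategies and dynamic games.
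\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns first-order optimality conditions for nonstationary discrete-time control problems over an infinite horizon. Its aim is a simple proof of the main theorem of Dom\'inguez Corella and Hern\'andez-Lerma \cite[Theorem~6]{DH}. That theorem asserts that, if the data are differentiable and a certain series of gradients converges uniformly, then an optimal plan satisfies the maximum principle and a transversality condition, with adjoint variables given by an explicit series.

General background can be found in Blot and Hayek \cite{BH}. The explicit adjoint sequence and the transversality condition are due to Aseev, Krastanov and Veliov \cite{AKV}, who treat weakly overtaking optimality. According to \cite[Remark~7]{DH}, on which we rely for this comparison, their method yields the theorem when the data are continuously differentiable. In continuous time, the adjoint variable is known as a limit of gradients of truncated payoffs through the formula of Aseev and Kryazhimskii; see Khlopin \cite[(16a)--(16c)]{Kh}. The proof in \cite{DH} perturbs one control, computes the derivatives of the later states, rewards and partial sums, and then differentiates the infinite series term by term to obtain a Gateaux differential of the performance index.

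We keep the perturbation of one control, but we never differentiate the performance index. By the mean value theorem, a perturbation of size $s$ changes the total reward after a late date $N$ by at most $\varepsilon s$. At an optimal plan it therefore cannot raise the total reward up to date $N$ by more than $\varepsilon s$. So this finite sum has derivative at most $\varepsilon$, and letting $N\to\infty$ gives the maximum principle. The estimate is the opening step of the textbook proof of termwise differentiation \cite[Theorem~7.17]{Ru}. Optimality makes the rest of that proof, and the theorem itself, unnecessary.

One qualification is unavoidable. \emph{As printed, \cite[Theorem~6]{DH} is false in every state dimension $n\ge2$}; see Example~\ref{spiral}. The series whose uniform convergence is needed in \cite{DH} differs from the one assumed there by a factor $\partial f_\tau/\partial u$, and the derivative of a differentiable map need not be locally bounded. For $n\ge2$ we therefore assume the uniform convergence that is actually used (Assumption~\ref{A3}). This is no restriction when the dynamics are continuously differentiable, or locally Lipschitz in the control. For $n=1$ we add nothing. Thus we cover every case in which the termwise differentiation in \cite{DH} is justified by uniform convergence, and the whole scalar case as well. No result of \cite{DH} or \cite{AKV} is used in our proofs.

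Section~\ref{sec2} contains the model, the necessary conditions, their sufficiency for concave problems, and the counterexample. Section~\ref{sec3} treats finite horizons, Markov strategies and the Euler equation, and Section~\ref{sec4} treats games.

\section{The Maximum Principle}\label{sec2}

\subsection{The Optimal Control Model}

We use the model of \cite{DH}. Write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. For each $t\in\N_0$ we are given nonempty sets $X_t\subset\R^n$ and $U_t\subset\R^m$, a system function $f_t:X_t\times U_t\to X_{t+1}$, and a reward $g_t:X_t\times U_t\to\R$. An initial state $x_0\in X_0$ is fixed. A \emph{plan} is an element $\psi=\{u_t\}$ of $\Psi:=\prod_{t\ge0}U_t$. Its states and its performance index are
\[
x_0^\psi=x_0,\qquad x_{t+1}^\psi=f_t(x_t^\psi,u_t),\qquad
v(\psi)=\sum_{t=0}^\infty g_t(x_t^\psi,u_t).
\]
A plan is \emph{optimal} if it maximizes $v$ on $\Psi$. The standing hypothesis is that of \cite[Assumption~1]{DH}.

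\begin{assu}\label{A1}
The series $v(\psi)$ converges in $[-\infty,\infty)$ for every plan, and is finite for some plan. Each $f_t$ and $g_t$ is differentiable on the interior of $X_t\times U_t$.
\end{assu}

In particular, an optimal plan has a finite value. We write $\partial_x$ and $\partial_u$ for derivatives in the state and in the control. As is implicit in \cite{DH}, a statement that evaluates these derivatives at a point presupposes that the point is interior to $X_t\times U_t$. Gradients are rows and directions are columns. Matrix products are ordered as $\prod_{i=h}^{t-1}A_i=A_{t-1}\cdots A_h$, and an empty product is the identity.

\subsection{Necessary Conditions}

Fix a plan $\hat\psi=\{\hat u_t\}$ with states $\hat x_t$. Let $\hat\psi^\tau(u)$ be the plan obtained from it by replacing $\hat u_\tau$ with $u\in U_\tau$. Put $F_\tau(u):=f_\tau(\hat x_\tau,u)$ and, for $t>\tau$,
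\begin{equation}\label{rho}
\rho_t^\tau(u):=\partial_xg_t\big(x_t^{\hat\psi^\tau(u)},\hat u_t\big)
\prod_{i=\tau+1}^{t-1}\partial_xf_i\big(x_i^{\hat\psi^\tau(u)},\hat u_i\big).
\end{equation}
The first of the next two hypotheses is \cite[Assumption~4]{DH}. The second is the correction announced in the introduction.

\begin{assu}\label{A2}
For each $\tau\in\N_0$, the series $\sum_{t>\tau}\rho_t^\tau$ converges uniformly on some open neighborhood $\mathcal O_\tau\subset U_\tau$ of $\hat u_\tau$.
\end{assu}

\begin{assu}\label{A3}
Either $n=1$, or for each $\tau\in\N_0$ and $y\in\R^m$ there is $\delta>0$ such that the series $\sum_{t>\tau}\rho_t^\tau(u)F_\tau'(u)y$ converges uniformly on the segment $\{\hat u_\tau+sy:0\le s\le\delta\}$.
\end{assu}

\begin{remark}\label{auto}
The series in Assumption~\ref{A3} is the series of derivatives for which limit and derivative are interchanged at the end of \cite[Section~2.5]{DH}. If $\|F_\tau'\|\le M$ near $\hat u_\tau$, each block of consecutive terms of this series is at most $M|y|$ times the corresponding block of $\sum_t\rho_t^\tau$, in norm. Hence Assumption~\ref{A2} implies Assumption~\ref{A3} whenever each $F_\tau'$ is bounded near $\hat u_\tau$. This is so if each $f_\tau$ is continuously differentiable, or locally Lipschitz in the control.
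\end{remark}

Abbreviate $a_t:=\partial_xg_t(\hat x_t,\hat u_t)$ and $P_{t,h}:=\prod_{i=h}^{t-1}\partial_xf_i(\hat x_i,\hat u_i)$.

\begin{thm}\label{MP}
Let $\hat\psi$ be an optimal plan, and let Assumptions~\ref{A1}--\ref{A3} hold. Then the vectors
\begin{equation}\label{lambda}
\lambda_t:=\sum_{k=t}^\infty a_kP_{k,t},\qquad t\in\N,
\end{equation}
are well defined and have the following properties.
\begin{enumerate}
\item[(a)] For $t\in\N$, \ $\partial_xg_t(\hat x_t,\hat u_t)+\lambda_{t+1}\partial_xf_t(\hat x_t,\hat u_t)=\lambda_t$.
\item[(b)] For $t\in\N_0$, \ $\partial_ug_t(\hat x_t,\hat u_t)+\lambda_{t+1}\partial_uf_t(\hat x_t,\hat u_t)=0$.
\item[(c)] For $h\in\N$, \ $\lim_{t\to\infty}\lambda_tP_{t,h}=0$.
\end{enumerate}
No other sequence satisfies both (a) and (c).
\end{thm}

\begin{proof}
(a) and (c). This part is algebraic, as in \cite{DH}. The series \eqref{lambda} is $\sum_{k\ge t}\rho_k^{t-1}(\hat u_{t-1})$, so it converges. Since $P_{k,t}P_{t,h}=P_{k,h}$,
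\[
\lambda_h=\sum_{k=h}^{t-1}a_kP_{k,h}+\lambda_tP_{t,h},\qquad t>h.
\]
Take $t=h+1$ for (a), and let $t\to\infty$ for (c). The difference $\{d_t\}$ of two solutions of (a) and (c) satisfies $d_h=d_tP_{t,h}\to0$, so it vanishes.

(b) Fix $\tau\in\N_0$ and $y\in\R^m$. We use the control $\hat u_\tau+sy$ at time $\tau$, where $0\le s\le\delta$ and $\delta>0$ is small. The next state is then $z(s):=F_\tau(\hat u_\tau+sy)$. For $t>\tau$, let $G_t(z)$ be the reward at time $t$ when the system is in state $z$ at time $\tau+1$ and follows $\hat\psi$ from then on. By the chain rule, \eqref{rho} says exactly that $G_t'(F_\tau(u))=\rho_t^\tau(u)$ for $u\in\mathcal O_\tau$. The total reward up to a date $N>\tau$ is
\[
J_N(s)=\text{const}+g_\tau(\hat x_\tau,\hat u_\tau+sy)+\sum_{t=\tau+1}^NG_t(z(s)),
\]
so that, by \eqref{lambda},
\begin{equation}\label{head}
\lim_{N\to\infty}J_N'(0)=\big[\partial_ug_\tau(\hat x_\tau,\hat u_\tau)+\lambda_{\tau+1}\partial_uf_\tau(\hat x_\tau,\hat u_\tau)\big]y.
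\end{equation}

Let $\varepsilon>0$. For all large $N$,
\begin{equation}\label{tail}
\Big|\sum_{t=N+1}^T\big[G_t(z(s))-G_t(z(0))\big]\Big|\le\varepsilon s
\qquad\text{for all }T>N\text{ and }0\le s\le\delta.
\end{equation}
Indeed, by the mean value theorem in $s$, the sum equals $s\sum_{t=N+1}^T\rho_t^\tau(u)F_\tau'(u)y$ for some $u$ between $\hat u_\tau$ and $\hat u_\tau+sy$. For $n\ge2$, Assumption~\ref{A3} now gives \eqref{tail}. For $n=1$, apply the mean value theorem in $z$ instead. Every point between $z(0)$ and $z(s)$ is of the form $F_\tau(u)$ with $u\in\mathcal O_\tau$, so the sum equals $(z(s)-z(0))\sum_{t=N+1}^T\rho_t^\tau(u)$ for one such $u$. Since $z'(0)$ exists, $z(s)-z(0)=O(s)$, and Assumption~\ref{A2} gives \eqref{tail}.

The sum in \eqref{tail} is $[J_T(s)-J_T(0)]-[J_N(s)-J_N(0)]$. Letting $T\to\infty$, we get
\begin{equation}\label{key}
J_N(s)-J_N(0)-\varepsilon s\ \le\ v\big(\hat\psi^\tau(\hat u_\tau+sy)\big)-v(\hat\psi).
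\end{equation}
The right side is nonpositive by optimality. Dividing by $s$ and letting $s\downarrow0$ gives $J_N'(0)\le\varepsilon$ for all large $N$. Since $\varepsilon$ is arbitrary, the right side of \eqref{head} is nonpositive. This holds for both $y$ and $-y$, which proves (b).
\end{proof}

\begin{remark}\label{use}
Optimality and Assumption~\ref{A3} play no part in (a), (c) or uniqueness. Inequality \eqref{key} needs only that $v(\hat\psi)$ be finite, not that $\hat\psi$ be optimal.
\end{remark}

\subsection{Sufficient Conditions}

Inequality \eqref{key} also gives the converse, which is \cite[Theorem~12]{DH} with Assumption~\ref{A3} added. The next hypothesis is \cite[Assumption~11]{DH}.

\begin{assu}\label{A4}
The set $\Psi$ is convex and $v$ is concave. There is a convergent real series $\sum_tm_t$ such that $g_t(x_t^\psi,u_t)\ge m_t$ for every $t$ and every plan $\psi=\{u_t\}$.
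\end{assu}

\begin{thm}\label{Suf}
Let Assumptions~\ref{A1}--\ref{A3} and~\ref{A4} hold. If some sequence $\{\lambda_t\}$ satisfies (a)--(c) of Theorem~\ref{MP}, then $\hat\psi$ is optimal.
\end{thm}

\begin{proof}
Here $v$ is finite on $\Psi$. By Remark~\ref{use}, $\{\lambda_t\}$ is given by \eqref{lambda}, and \eqref{key} holds. By (b), the limit in \eqref{head} is zero. Hence \eqref{key} yields
\begin{equation}\label{dini}
\liminf_{s\downarrow0}\frac{v\big(\hat\psi^\tau(\hat u_\tau+sy)\big)-v(\hat\psi)}{s}\ge0
\qquad\text{for all }\tau\text{ and }y.
\end{equation}
Given a plan $\psi=\{u_t\}$ and $k\in\N_0$, put $\psi_k:=(u_0,\dots,u_k,\hat u_{k+1},\hat u_{k+2},\dots)$ and $y_\tau:=\hat u_\tau-u_\tau$. For small $s>0$, the identity
\[
(s+k+1)\hat\psi=s\psi_k+\sum_{\tau=0}^k\hat\psi^\tau(\hat u_\tau+sy_\tau)
\]
exhibits $\hat\psi$ as a convex combination of plans. By concavity,
\[
v(\hat\psi)-v(\psi_k)\ge\sum_{\tau=0}^k\frac{v\big(\hat\psi^\tau(\hat u_\tau+sy_\tau)\big)-v(\hat\psi)}{s},
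\]
so $v(\hat\psi)\ge v(\psi_k)$ by \eqref{dini}. We finish as in \cite{DH}: we have $v(\psi_k)\ge\sum_{t\le k}g_t(x_t^\psi,u_t)+\sum_{t>k}m_t$, and this lower bound tends to $v(\psi)$.
\end{proof}

\subsection{A Counterexample}

We now show that Assumption~\ref{A3} cannot be deleted from Theorem~\ref{MP}. Assumption~\ref{A2} controls gradients only on the set $F_\tau(\mathcal O_\tau)$. In the plane this set can be a curve of infinite length, along which small gradients do not force small increments. This is the phenomenon behind Whitney's example \cite{Wh}; for our purpose an explicit spiral suffices.

\begin{examp}\label{spiral}
Let $X_t=\R^2$ and $U_t=\R$ for all $t$. Define
\[
F(u):=u^2\big(\cos u^{-2},\,\sin u^{-2}\big)\quad(u\ne0),\qquad F(0):=0.
\]
This map is differentiable everywhere, and $F'(0)=0$. In polar coordinates $(r,\theta)$, the point $F(u)$ has $r=u^2$ and $\theta=1/r$. Let
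\[
w:=r^{1/2}-\tfrac12r^{3/2}\sin(\theta-1/r)\quad(r>0),\qquad w(0):=0.
\]
The function $w$ is continuous on $\R^2$ and smooth away from the origin. On the spiral $\theta=1/r$,
\[
\partial_rw=\tfrac12r^{-1/2}-\tfrac12r^{3/2}r^{-2}=0,\qquad
r^{-1}\partial_\theta w=-\tfrac12r^{1/2}.
\]
Put $p(u):=\nabla w(F(u))$ for $u\neq0$, and $p(0):=0$. Then, for all $u$,
\begin{equation}\label{onspiral}
w(F(u))=|u|,\qquad |p(u)|=|u|/2.
\end{equation}

Choose a smooth $\chi:\R\to\R$ with $\chi(s)=0$ for $s\le1$ and $\chi(s)=s$ for $s\ge2$. Put $w_0:=0$ and $w_t:=\chi(tw)/t$ for $t\in\N$. Each $w_t$ vanishes near the origin, and is therefore smooth on $\R^2$. Consider the control problem with any $x_0\in\R^2$ and
\begin{align*}
f_0(x,u)&:=F(u), & g_0(x,u)&:=u/2,\\
f_t(x,u)&:=x, & g_t(x,u)&:=w_{t-1}(x)-w_t(x)\qquad(t\in\N).
\end{align*}
Every plan has $x_t^\psi=F(u_0)$ for $t\ge1$. The rewards telescope, and \eqref{onspiral} gives
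\[
v(\psi)=\frac{u_0}2-\lim_{T\to\infty}\frac{\chi(T|u_0|)}{T}=\frac{u_0}2-|u_0|.
\]
So Assumption~\ref{A1} holds, and $\hat\psi=(0,0,\dots)$ is optimal.

Assumption~\ref{A2} holds too, with $\mathcal O_\tau=\R$. For $\tau\ge1$ the perturbed states stay at the origin, so $\rho_t^\tau\equiv0$. For $\tau=0$,
\[
\sum_{t=1}^T\rho_t^0(u)=-\nabla w_T(F(u))=-\chi'(T|u|)\,p(u).
\]
This equals $-p(u)$ when $|u|\ge2/T$. For the other values of $u$, by \eqref{onspiral}, it differs from $-p(u)$ by at most $\sup|\chi'-1|/T$. The convergence is therefore uniform on $\R$.

Nevertheless, for every choice of $\lambda_1$,
\[
\partial_ug_0(x_0,0)+\lambda_1\partial_uf_0(x_0,0)=\tfrac12+\lambda_1F'(0)=\tfrac12\ne0.
\]
Thus (b) fails, although all the hypotheses of \cite[Theorem~6]{DH} are met. Adding state coordinates that are held at zero gives a counterexample for every $n\ge2$.
\end{examp}

\section{Variants of the Maximum Principle}\label{sec3}

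\subsection{Finite Horizon Problems}

Suppose that the index is $\sum_{t<T}g_t(x_t,u_t)+g_T(x_T)$, with differentiable data, and that the optimal states and controls are interior. All the series above are then finite sums, so Assumptions~\ref{A2} and~\ref{A3} impose nothing. The proof of Theorem~\ref{MP}, with $N=T$ and no tail, gives (a) and (b) for $t<T$, together with $\lambda_T=g_T'(\hat x_T)$. Hence \cite[Theorem~16]{DH} needs no correction.

\subsection{Markov Strategies}

Now let the control set $U_t(x)$ depend on the state, and replace $X_t\times U_t$ by $\{(x,u):x\in X_t,\ u\in U_t(x)\}$. A Markov strategy is a sequence of maps $\varphi_t$ on $X_t$ with $\varphi_t(x)\in U_t(x)$; it applies the control $\varphi_t(x_t)$ at time $t$. Fix such a strategy $\hat\varphi$, with each $\hat\varphi_t$ differentiable on the interior of $X_t$. Denote its states by $\hat x_t$, and put
\[
\hat u_t:=\hat\varphi_t(\hat x_t),\qquad
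\tilde f_t(x):=f_t(x,\hat\varphi_t(x)),\qquad
\tilde g_t(x):=g_t(x,\hat\varphi_t(x)).
\]
The role of $\hat\psi^\tau(u)$ is played by the strategy that changes $\hat\varphi_\tau$ at the single point $\hat x_\tau$ to $u\in U_\tau(\hat x_\tau)$. In the definitions of $\rho_t^\tau$, $a_t$ and $P_{t,h}$, replace $\partial_xf_t$ and $\partial_xg_t$ by $\tilde f_t'$ and $\tilde g_t'$. Assumptions~\ref{A1} and~\ref{A2} then become \cite[Assumptions~19 and~21]{DH}, and we obtain the corrected form of \cite[Theorem~23]{DH}.

\begin{cor}\label{Markov}
With these conventions, let $\hat\varphi$ be optimal among Markov strategies, and let Assumptions~\ref{A1}--\ref{A3} hold. Then the sequence \eqref{lambda} satisfies (a)--(c) of Theorem~\ref{MP}, where (a) and (b) keep the partial derivatives of $f_t$ and $g_t$.
\end{cor}

\begin{proof}
In the proof of Theorem~\ref{MP}, replace the maps $f_t(\cdot,\hat u_t)$ and $g_t(\cdot,\hat u_t)$ by $\tilde f_t$ and $\tilde g_t$. This gives (b), (c) and
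\[
\lambda_t=\tilde g_t'(\hat x_t)+\lambda_{t+1}\tilde f_t'(\hat x_t)
=\partial_xg_t+\lambda_{t+1}\partial_xf_t+\big[\partial_ug_t+\lambda_{t+1}\partial_uf_t\big]\hat\varphi_t'(\hat x_t),
\]
with the partial derivatives taken at $(\hat x_t,\hat u_t)$. The bracket vanishes by (b), and (a) follows.
\end{proof}

\subsection{The Euler Equation}

In the Markov model, let $f_t(x,u)=u$. Then $F_\tau'$ is the identity, so Assumption~\ref{A3} is automatic by Remark~\ref{auto}. For an optimal $\hat\varphi$ satisfying Assumptions~\ref{A1} and~\ref{A2}, Corollary~\ref{Markov} gives $\lambda_t=\partial_xg_t(\hat x_t,\hat x_{t+1})=-\partial_ug_{t-1}(\hat x_{t-1},\hat x_t)$. Consequently,
\begin{gather*}
\partial_ug_{t-1}(\hat x_{t-1},\hat x_t)+\partial_xg_t(\hat x_t,\hat x_{t+1})=0\qquad(t\in\N),\\
\lim_{t\to\infty}\partial_ug_{t-1}(\hat x_{t-1},\hat x_t)\prod_{i=h}^{t-1}\hat\varphi_i'(\hat x_i)=0\qquad(h\in\N).
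\end{gather*}
This is \cite[Theorem~30]{DH}, with no added hypothesis.

\section{Dynamic Games}\label{sec4}

Finally, let $L$ players control the system $x_{t+1}=f_t(x_t,u_t^1,\dots,u_t^L)$. Player $j$ chooses a plan $\psi^j=\{u_t^j\}$ and receives $\sum_tg_t^j(x_t,u_t^1,\dots,u_t^L)$. Given a profile $(\hat\psi^1,\dots,\hat\psi^L)$, freezing the plans of the other players leaves player $j$ with a control problem of the kind studied in Section~\ref{sec2}. The profile is an open-loop Nash equilibrium exactly when each $\hat\psi^j$ is optimal in its own problem.

\begin{cor}
Suppose that, for every $j$, the problem of player $j$ satisfies Assumptions~\ref{A1}--\ref{A3} at $\hat\psi^j$. If the profile is a Nash equilibrium, then for every $j$ the sequence \eqref{lambda} formed with $g_t^j$ satisfies (a)--(c) of Theorem~\ref{MP}, with $g_t^j$ in place of $g_t$ and $\partial_u$ taken in $u^j$. Conversely, these conditions imply that the profile is a Nash equilibrium if every player's problem also satisfies Assumption~\ref{A4}.
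\end{cor}

\begin{proof}
Apply Theorems~\ref{MP} and~\ref{Suf} to each player.
\end{proof}

Assumption~\ref{A3} cannot be deleted from the necessary conditions in either corollary. Indeed, Example~\ref{spiral} is also a Markov problem with $\hat\varphi_t\equiv0$, and a game in which the remaining players have no influence and zero rewards.

\end{document}
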